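# Differentially Private Synthetic Data for All Sparse Regressions on Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression finding is usually checked by refitting it with other controls, so a private replication dataset should support many submodels at once. We consider $n$ records with $d$ covariates, entries bounded by $B$, and a second-moment matrix with eigenvalues in a known, fixed interval $[1,\kappa]$. We give a polynomial-time synthesizer that satisfies $\mu$-Gaussian differential privacy, $\mu\le1$. Suppose that $n\mu^2\gg d\,\lambda^k k^8B^4\log^2 n$, where $\lambda=(\kappa+1)^2/(4\kappa)$. Then, for all subsets of at most $k$ covariates simultaneously, ordinary least squares on the synthetic data reproduces the original coefficients to within $o(1)$ standard errors, and the standard errors to within a factor $1+o(1)$. Standard perturbation of the sufficient statistics needs $n\mu^2\gg d^2$.

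We also prove lower bounds for all Gaussian differentially private mechanisms. Let $\mu$ be fixed, $d=n^\gamma$ with $0<\gamma<1$, and $B$ a suitable multiple of $\sqrt{\log n}$. When $\log\log n\ll k\ll\log n$, the minimax error for $p$ coefficients across all submodels is $\sqrt p\,\lambda^{k/2+o(k)}/n$, so the base $\lambda$ is exact. When $\gamma>1/2$, the largest model size that can be reproduced below the sampling error has order $\log n$, even for a single coefficient.

## 1 Introduction

Empirical work in the social sciences rarely rests on one linear regression. Readers want to know whether a coefficient survives other choices of controls. This question underlies extreme bounds analysis (Leamer, 1983) and specification curve analysis (Simonsohn et al., 2020). When the data are protected by differential privacy (DP) (Dwork et al., 2006), these checks must run on a release prepared before the reader chooses a model.

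Lin, Slavković and Bhoomireddy (2026) proposed BinAgg, which ties DP linear regression to synthetic data generation so that a published analysis can be repeated on the released data. They suggested that such a release might support inference on arbitrary subsets of covariates at no further privacy cost. They left this question, along with model comparison and the high-dimensional regime, for future work.

Refitting a released dataset never spends privacy, so the issue is accuracy. Sufficient statistics perturbation (SSP) supports every submodel, but it adds noise of order $d/(n\mu)$ to each second moment. This exceeds the sampling error once $d\gg\mu\sqrt n$. Fitting each model separately divides the budget among about $d^k$ fits. Since every entry of the Gram matrix appears in some small submodel, a sample size of order $d^2$ may seem unavoidable.

We show that it is avoidable for well-conditioned data. The maximal squared influences of the Gram entries on a coefficient, taken over all submodels of size at most $k$, have a sum that does not grow with $d$. A few regressions with random complex weights bound these influences and tell us where to spend the privacy budget.

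**Main Contributions.** The accuracy results assume bounded entries and known eigenvalue bounds $[1,\kappa]$. Privacy holds for every bounded dataset.

1. We give a polynomial-time synthesizer. For fixed $\kappa$, its error for $p$ chosen coefficients, over all submodels of size at most $k$, is $\sqrt p\,\lambda^{k/2}/(n\mu)$ whenever $d\lambda^{k/2}\lesssim n\mu$. Both expressions omit powers of $k$, $B$ and $\log n$. See Algorithms 2 and 3 and Theorem 2.
2. We show that unadjusted least squares on the synthetic data reproduces confidence intervals (CIs) and $F$ statistics in all these submodels, with a sample size nearly linear in $d$ for fixed $k$. No distributional assumption is needed for this agreement. See Theorem 3.
3. We prove that the factor $\sqrt p$ and the base $\lambda$ are optimal, and that the gain over SSP essentially disappears once $k$ is a large multiple of $\log d$. Theorem 4 and Corollary 2 give the parameter ranges.

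### 1.1 Related Work

SSP and its variants were studied by Dwork et al. (2014), Sheffet (2017) and Wang (2018). Brown et al. (2024) obtain nearly linear sample size for a single regression, and Neel (2023) treats many responses with one design. Private multiplicative weights can answer many regression queries (Ullman, 2015), but its error bounds do not fall below $n^{-1/2}$.

The closest algorithms are data-dependent. Ferrando and Sheldon (2024) derive sufficient statistics from adaptively measured marginals, and Ferrando et al. (2026) measure selected covariance entries. To our knowledge, no earlier guarantee gives error $o(n^{-1/2})$ for all submodels of size $k\ge3$ when $d\gg\sqrt n$.

The closest lower bound is due to Kasiviswanathan et al. (2013). They show that releasing subset regressions with error $o(n^{-1/2})$ permits reconstruction when $d=\Omega(n)$ and $k$ is constant. Our bounds apply when $d\ll n$ and determine the dependence on $k$.

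Several of our tools are standard:

- Adapting Gaussian noise to a workload is the idea of factorization mechanisms (Li et al., 2010; Nikolov et al., 2013).
- Repeated private refinement appears in Kamath et al. (2019).
- Generating data with prescribed moments goes back at least to Burridge (2003).
- The evaluation inequality in Proposition 3.1(ii) is classical Hardy space theory (Rudin, 1969).
- The lower bounds use Hadamard reconstruction (Dwork and Yekhanin, 2008), information bounds from group privacy (Bun and Steinke, 2016), and walk sums (Malioutov et al., 2006).

The new elements are the dimension-free bound on submodel influences, its use for allocating noise, and the matrices showing that it is sharp.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a matrix $Z\in[-B,B]^{n\times D}$, where $D=d+1\le n$ and $B\ge1$. Column $0$ is the response. The size $n$ is public, and neighboring datasets differ in one row. Throughout, $0<\mu\le1$.

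**Definition 1** (Gaussian DP; Dong et al., 2022). An algorithm is $\mu$-GDP if, for any two neighboring datasets, testing between its two output laws is at least as hard, at every level, as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

**Proposition 2.1** (Dong et al., 2022).

(i) Adding $\mathcal N(0,(s/\mu)^2I)$ to a statistic of Euclidean sensitivity $s$ is $\mu$-GDP.

(ii) An adaptive composition of $\mu_t$-GDP algorithms is $(\sum_t\mu_t^2)^{1/2}$-GDP, and post-processing preserves GDP.

(iii) If two datasets differ in $\nu$ rows, the corresponding output laws of a $\mu$-GDP algorithm have Kullback–Leibler divergence at most $\nu^2\mu^2/2$.

### 2.2 Submodel Regressions

Fix a public $\kappa>1$ and define
$$
\mathcal C=\{\Sigma: I\preceq\Sigma\preceq\kappa I\},\qquad a=\frac{\kappa-1}{\kappa+1},\qquad \lambda=\frac1{1-a^2}=\frac{(\kappa+1)^2}{4\kappa}.
$$
The number $\lambda$ is the Kantorovich constant. Let $\hat\Sigma=Z^\top Z/n$, and let $\mathcal D$ be the set of datasets with $\hat\Sigma\in\mathcal C$. The lower eigenvalue bound of $1$ is a choice of units.

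Let $\Sigma$ be positive definite and $S\subseteq\{1,\dots,d\}$. Write $G_S$ for the $D\times D$ matrix that equals $(\Sigma_{SS})^{-1}$ on $S\times S$ and zero elsewhere. Define
$$
\beta_S=G_S\Sigma e_0,\qquad u_S=e_0-\beta_S,\qquad \sigma_S^2=u_S^\top\Sigma u_S,\qquad \mathrm{se}_{S,b}^2=\frac{\sigma_S^2(G_S)_{bb}}{n-|S|}.
$$
At $\Sigma=\hat\Sigma$, these give the ordinary least squares (OLS) coefficients and classical standard errors, which we mark with hats. For $\Sigma\in\mathcal C$, the eigenvalues of $(\Sigma_{SS})^{-1}$ lie in $[1/\kappa,1]$, and $1\le\|u_S\|^2\le\sigma_S^2\le\kappa$.

**Proposition 2.2** (Perturbation). Let $\Sigma$ and $\Sigma'=\Sigma+E$ be positive definite. Then
$$
G_S'-G_S=-G_S'EG_S,\qquad u_S'-u_S=-G_S'Eu_S,\qquad \sigma_S'^2-\sigma_S^2=u_S'^\top Eu_S .
$$

The curator specifies a maximal model size $k\ge1$ and a set $\mathcal F$ of $p\ge1$ *focal* covariates, whose coefficients are of interest. A specification curve for one treatment has $p=1$. Taking $p=d$ covers every coefficient.

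## 3 Methodology

The method has three parts: computing influence weights, refining a private Gram matrix, and generating records. We write $N=k+1$ and $\Lambda=e\lambda^k$.

### 3.1 Interpolated Linear Model

We first embed all submodels in one holomorphic function. For $\Sigma\in\mathcal C$, let $A=I-2\Sigma/(\kappa+1)$, so that $\|A\|\le a$. For $z\in\mathbb C^d$ with $\|z\|_\infty<1/a$, put $\Pi_z=\operatorname{diag}(0,z_1,\dots,z_d)$ and
$$
G(z)=\frac{2}{\kappa+1}(I-\Pi_zA)^{-1}\Pi_z,\qquad u(z)=e_0-G(z)\Sigma e_0 .
$$
Setting $z_j=1$ includes covariate $j$, and setting $z_j=0$ excludes it. Define $r\in(1,1/a)$ by
$$
r^{-2}=a^2+(1-a^2)/N .
$$
Let $\mathbb E_z$ denote expectation when $z_1,\dots,z_d$ are independent and uniform on the circle of radius $r$.

**Proposition 3.1** (Interpolation). Let $\Sigma\in\mathcal C$.

(i) We have $G(\mathbf 1_S)=G_S$ and $u(\mathbf 1_S)=u_S$. If $\|z\|_\infty\le r$, then $\|G(z)\|\le2N$ and $\|u(z)\|\le\kappa N$.

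(ii) If $f$ is holomorphic on $\{\|z\|_\infty<1/a\}$ and $|S|\le k$, then $|f(\mathbf 1_S)|^2\le\Lambda\,\mathbb E_z|f(z)|^2$.

Define the normalized vectors
$$
\varphi^0(z)=\frac{u(z)}{\kappa N},\qquad \varphi^b(z)=\frac{G(z)e_b}{2N\sqrt p}\quad(b\in\mathcal F),
$$
and write $\varphi^b_S=\varphi^b(\mathbf 1_S)$. The *influence weights* are
$$
\omega_i(z)=\frac1D+\sum_{b\in\mathcal F\cup\{0\}}|\varphi_i^b(z)|^2,\qquad W_{ij}(\Sigma)=\mathbb E_z[\omega_i(z)\omega_j(z)] .
$$
Part (i) gives $\sum_i\omega_i(z)\le3$, and hence $\sum_{ij}W_{ij}\le9$. Applying part (ii) to $\varphi_i^b\varphi_j^{b'}$ and to $\varphi_j^b$ gives the first two of the bounds
$$
|\varphi^b_{S,i}\varphi^{b'}_{S,j}|^2\le\Lambda W_{ij},\qquad |\varphi^b_{S,j}|^2\le\Lambda D\,W_{ij},\qquad W_{ij}\ge D^{-2}, \tag{1}
$$
valid for all $i,j$ and all $|S|\le k$. The third holds by definition.

By Proposition 2.2, the products in (1) determine the derivatives of the regression output with respect to $\Sigma_{ij}$. Thus one array of total mass at most $9$ controls all submodels.

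**Remark 3.1.** The same argument gives
$$
\sum_{j=1}^d\max_{|S|\le k}\beta_{S,j}^2\le e\kappa^2(k+1)^2\lambda^k
$$
for every $d$. Lemma B.2 shows that no smaller base than $\lambda$ is possible.

### 3.2 DP Reweighting Algorithms

The weights depend on the confidential matrix, so we learn them in rounds. Set
$$
T=\lceil\log_2n\rceil+2,\qquad \ell=\ln(4nTD^2),\qquad \tau=\frac{6B^2\sqrt T}{n\mu},\qquad \vartheta=6\tau\sqrt\ell .
$$
Then $B^2/n\le\vartheta=O(B^2\log n/(n\mu))$.

> **Algorithm 1: Influence Weights**
>
> **Input:** $\Sigma\in\mathcal C$.
> 1. Draw $\lceil72D^2\ell\rceil$ independent copies of $z$.
> 2. Let $\bar W_{ij}$ be the average of $\omega_i(z)\omega_j(z)$ over these draws.
>
> **Output:** $\bar W$.

> **Algorithm 2: DP Linear Regression for All Submodels**
>
> **Input:** $Z$ and the public parameters $B,\kappa,k,\mathcal F,\mu$.
>
> Start from $\Sigma_0=I$. For $t=1,\dots,T$:
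> 1. Obtain $\bar W$ from Algorithm 1 applied to $\Sigma_{t-1}$.
> 2. For $i\le j$, compute $Y_{ij}=\hat\Sigma_{ij}+\tau\xi_{ij}/\sqrt{\bar W_{ij}}$, with fresh independent $\xi_{ij}\sim\mathcal N(0,1)$.
> 3. Choose $\Sigma_t\in\mathcal C$ that minimizes $\max_{i\le j}\sqrt{\bar W_{ij}}\,|(\Sigma_t)_{ij}-Y_{ij}|$ to within $\tau$.
>
> **Output:** $\tilde\Sigma=\Sigma_T$, which determines $\tilde\beta_S$, $\tilde\sigma_S^2$, $\tilde G_S$ and $\widetilde{\mathrm{se}}_{S,b}$ for every $S$.

> **Algorithm 3: DP Synthetic Data**
>
> **Input:** $\tilde\Sigma$ from Algorithm 2.
> 1. Draw a uniformly random $n\times D$ matrix $O$ with orthonormal columns.
>
> **Output:** $\tilde Z=\sqrt n\,O\,\tilde\Sigma^{1/2}$.

Since $\tilde Z^\top\tilde Z/n=\tilde\Sigma$, the following is immediate.

**Corollary 1** (Equivalence of the Algorithms). For every $S$, unweighted OLS on $\tilde Z$ returns exactly the coefficients and standard errors of Algorithm 2.

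**Remark on Computation.** Each round uses $O(D^2\log n)$ matrix inversions and one semidefinite program. No submodel is enumerated. For fixed $\kappa$, the number of arithmetic operations is polynomial in $n$ and $d$, uniformly in $k$.

**Remark on Intercepts.** A public constant column can be one of the covariates. To keep it constant in $\tilde Z$, fix its diagonal entry in step 3 and choose $O$ to reproduce that column. The proofs are unchanged.

## 4 Theoretical Results

We state the privacy guarantee, the accuracy and inference guarantees, and the lower bounds. The proofs are in the Appendix.

### 4.1 Privacy Guarantees

**Theorem 1** (Gaussian DP). Algorithms 2 and 3 are jointly $\mu$-GDP on all of $[-B,B]^{n\times D}$, whether or not $\hat\Sigma\in\mathcal C$.

A wrong choice of $\kappa$ can therefore harm accuracy, but it cannot harm privacy.

### 4.2 Statistical Inference

**Theorem 2** (Simultaneous Accuracy). Let $Z\in\mathcal D$ and suppose $ND\vartheta\le1/2$. Put
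$$
\Delta=N^2\sqrt\Lambda\,\vartheta+18N^3\Lambda D\vartheta^2 .
$$
With probability at least $1-1/n$, for all $|S|\le k$ and all $b,b'\in S\cap\mathcal F$,
$$
|\tilde\beta_{S,b}-\hat\beta_{S,b}|\le2\kappa N^2\sqrt p\,\Delta,\qquad
|\tilde\sigma_S^2-\hat\sigma_S^2|\le\kappa^2N^2\Delta,\qquad
|(\tilde G_S-\hat G_S)_{bb'}|\le4N^2p\,\Delta .
$$
On the same event, $\|\tilde\beta_S-\hat\beta_S\|\le\sqrt\kappa\,ND\vartheta$.

If also $N\sqrt\Lambda D\vartheta\le1$, the coefficient error is
$$
O\!\left(\kappa k^4B^2\log n\cdot\frac{\sqrt p\,\lambda^{k/2}}{n\mu}\right).
$$
The number of candidate controls does not appear in this bound. The last inequality of the theorem shows that the method also retains the SSP rate $d/(n\mu)$, up to factors of $k$, $B^2$ and $\log n$.

**Theorem 3** (Inference from Synthetic Data). Fix $\kappa$, take $\mathcal F=\{1,\dots,d\}$, and suppose that, as $n\to\infty$,
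$$
d\,\lambda^kk^8B^4\log^2n=o(n\mu^2). \tag{2}
$$

(i) For every $Z\in\mathcal D$ and all large $n$, with probability at least $1-1/n$,
$$
\frac{\tilde\beta_{S,b}-\hat\beta_{S,b}}{\widehat{\mathrm{se}}_{S,b}}=o(1),\qquad
\frac{\widetilde{\mathrm{se}}_{S,b}}{\widehat{\mathrm{se}}_{S,b}}=1+o(1),\qquad
\tilde F^{1/2}=(1+o(1))\hat F^{1/2}+o(1).
$$
Here $F$ is the $F$ statistic comparing $S$ with any of its proper subsets. The $o(1)$ terms are uniform over $Z$, $|S|\le k$, $b\in S$ and these subsets.

(ii) Let the rows be i.i.d. $\mathcal N(0,\Sigma^*)$, with the eigenvalues of $\Sigma^*$ in a fixed compact subinterval of $(1,\kappa)$, and clip the entries at $B=3\sqrt{\kappa\ln n}$. Then the coverage of the usual OLS interval for $\beta_{S,b}(\Sigma^*)$, computed from $\tilde Z$, tends to its nominal level, uniformly over $|S|\le k$ and $b\in S$.

For non-Gaussian data, submodels are typically misspecified, and analysts use sandwich standard errors. These involve fourth moments, which $\tilde Z$ does not preserve. A companion release supplies them. Write $Z_t$ for row $t$, and let
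$$
\hat V_{S,b}=\frac1n\sum_{t=1}^n(e_b^\top\hat G_SZ_t)^2(\hat u_S^\top Z_t)^2 .
$$
This is $n$ times the sandwich variance of $\hat\beta_{S,b}$.

**Proposition 4.1** (Sandwich Variances). In the setting of Theorem 3(i), one further polynomial-time $\mu$-GDP release yields estimates with $\max_{|S|\le k,\,b\in S}|\tilde V_{S,b}-\hat V_{S,b}|\to0$ in probability, uniformly over $Z\in\mathcal D$. The two releases together are $\sqrt2\mu$-GDP.

### 4.3 Optimality

Let $\mathrm{err}^*$ be the infimum of those $\zeta$ for which some $\mu$-GDP algorithm outputs numbers $\tilde\beta_{S,b}$ satisfying
$$
\mathbb P\Big(\max_{|S|\le k,\ b\in S\cap\mathcal F}|\tilde\beta_{S,b}-\hat\beta_{S,b}|\le\zeta\Big)\ge\frac12\qquad\text{for every }Z\in\mathcal D .
$$
The algorithm need not be efficient or produce synthetic data.

**Theorem 4** (Lower Bounds). Fix $\kappa>1$. Suppose $D\le n/2$ and $B\ge2\sqrt{\kappa\ln(4nD)}$.

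(i) For each $\lambda'\in(1,\lambda)$ there are $m,c>0$, depending only on $\kappa$ and $\lambda'$, such that if $k\ge2$, $m^k\le d$ and $p\,m^{2k}\le cn\mu$, then
$$
\mathrm{err}^*\ge c\,\frac{\sqrt p\,(\lambda')^{k/2}}{n\mu}.
$$

(ii) Let $d_*=\min\{d,(n\mu)^{2/3}\}$. For each $\eta\in(0,1)$ there is $C$, depending only on $\kappa$ and $\eta$, such that if $d_*\ge C$ and $k\ge C\ln d_*$, then, even for $p=1$,
$$
\mathrm{err}^*\ge\frac{d_*^{\,1-\eta}}{Cn\mu}.
$$

**Corollary 2** (Exact Rate and Threshold). Fix $\kappa>1$, $\mu\in(0,1]$ and $\gamma\in(0,1)$. Let $d=\lfloor n^\gamma\rfloor$ and $B=2\sqrt{\kappa\ln(4nD)}$.

(i) If $k/\log\log n\to\infty$ and $k/\log n\to0$, then, uniformly over $1\le p\le d$,
$$
\mathrm{err}^*=\frac{\sqrt p}{n}\,\lambda^{k/2+o(k)},
$$
and Algorithm 3 attains this rate.

(ii) If $k\le c\ln n$ for a constant $c<(1-\gamma)/\ln\lambda$, then $\sqrt n\,\mathrm{err}^*\to0$, even for $p=d$. If $\gamma>1/2$, there is a constant $C$ such that $k\ge C\ln n$ implies $\sqrt n\,\mathrm{err}^*\to\infty$, even for $p=1$.

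## 5 Discussion

For bounded, well-conditioned data, one private dataset can reproduce all small submodel regressions with a sample size nearly linear in the number of covariates. In the range of Corollary 2(i), the best achievable error grows at the exponential rate $(\kappa+1)/(2\sqrt\kappa)$ per control. This is close to one for nearly orthogonal variables.

The synthetic records preserve second moments only, and they may fall outside $[-B,B]$. They do not support residual diagnostics or nonlinear analyses, which binning methods aim to serve. The eigenvalue assumption excludes strong common factors. We have not optimized the constants or the powers of $k$, and we report no experiments.

Two questions remain open. One is the leading constant in the threshold $k\asymp\log n$. The other is the cost of submodels that differ from a large baseline model in only $k$ covariates.

# Appendix

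## A Proofs of the Upper Bounds

**Proof of Proposition 2.2.** The first formula is the resolvent identity. The normal equations give $(\Sigma u_S)_S=(\Sigma'u_S')_S=0$, and $u_S'-u_S$ is supported on $S$. Hence
$$
u_S'-u_S=G_S'\Sigma'(u_S'-u_S)=-G_S'\Sigma'u_S=-G_S'Eu_S .
$$
The same facts give $u_S'^\top\Sigma'u_S=\sigma_S'^2$ and $u_S'^\top\Sigma u_S=\sigma_S^2$. Subtracting proves the third formula. ∎

**Proof of Proposition 3.1.** (i) At $z=\mathbf 1_S$, the series $\sum_{j\ge0}(\Pi_zA)^j\Pi_z$ equals $(I-A_{SS})^{-1}$ on $S\times S$ and vanishes elsewhere. This gives $G(\mathbf 1_S)=G_S$, and therefore $u(\mathbf 1_S)=u_S$.

Next,
$$
1-ar\ge\frac{1-a^2r^2}2=\frac{r^2}{2\lambda N},\qquad \frac{2\lambda}{\kappa+1}=\frac{\kappa+1}{2\kappa}\le1 .
$$
For $\|z\|_\infty\le r$, it follows that
$$
\|G(z)\|\le\frac2{\kappa+1}\cdot\frac r{1-ar}\le2N .
$$
Since $G(z)e_0=0$, we have $G(z)\Sigma e_0=-\frac{\kappa+1}2G(z)Ae_0$. Thus $\|u(z)\|\le1+N(\kappa-1)\le\kappa N$.

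(ii) Expand $f(z)=\sum_{\mathbf j}c_{\mathbf j}z^{\mathbf j}$ over multi-indices. The monomials are orthogonal on the torus, so $\mathbb E_z|f|^2=\sum_{\mathbf j}|c_{\mathbf j}|^2r^{2|\mathbf j|}$. Also, $f(\mathbf 1_S)$ is the sum of those $c_{\mathbf j}$ whose index is supported in $S$. By Cauchy–Schwarz,
$$
|f(\mathbf 1_S)|^2\le\mathbb E_z|f|^2\sum_{\operatorname{supp}\mathbf j\subseteq S}r^{-2|\mathbf j|}=(1-r^{-2})^{-|S|}\,\mathbb E_z|f|^2 .
$$
Finally, $(1-r^{-2})^{-1}=\lambda(1+1/k)$, so the factor is at most $e\lambda^k$. ∎

**Proof of Theorem 1.** Every iterate lies in $\mathcal C$ by construction. Hence $\sum_{ij}\bar W_{ij}\le9$ for every input and every draw of $z$.

Condition on the earlier rounds and on the current draws of $z$. Replacing one row changes each $\hat\Sigma_{ij}$ by at most $2B^2/n$. The vector $(\sqrt{\bar W_{ij}}\,\hat\Sigma_{ij})_{i\le j}$ therefore has sensitivity at most $6B^2/n$. It receives Gaussian noise of scale $\tau$, so the round is $(\mu/\sqrt T)$-GDP. Composition and post-processing finish the proof. ∎

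**Proof of Theorem 2.**

*Step 1: a good event.* Each variable $\omega_i(z)\omega_j(z)$ lies in $[0,9]$ and has mean at least $D^{-2}$. Conditionally on the past, the multiplicative Chernoff bound gives
$$
\mathbb P\big(\bar W_{ij}<W_{ij}(\Sigma_{t-1})/2\big)\le e^{-\ell}.
$$
Also, $\mathbb P(|\xi_{ij}|>\sqrt{2\ell})\le2e^{-\ell}$. With probability at least $1-3TD^2e^{-\ell}\ge1-1/n$, none of these events occurs in any round. We work on this event.

Let $E_t=\Sigma_t-\hat\Sigma$. The matrix $\hat\Sigma$ is feasible in step 3, with objective value at most $\tau\sqrt{2\ell}$. Thus $\sqrt{\bar W_{ij}}\,|(E_t)_{ij}|\le2\tau\sqrt{2\ell}+\tau$, and so
$$
\sqrt{W_{ij}(\Sigma_{t-1})}\;|(E_t)_{ij}|\le\vartheta .
$$
Fix $|S|\le k$, and let $\varphi,\psi$ be any two of the vectors $\varphi_S^b(\Sigma_{t-1})$. Each has at most $N$ nonzero coordinates. Put $x=N^{3/2}\sqrt{\Lambda D}\,\vartheta$. The three bounds in (1) give, in turn,
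$$
|\varphi^\top E_t\psi|\le N^2\sqrt\Lambda\,\vartheta,\qquad
\|(E_t\varphi)_S\|\le x,\qquad
\|(E_t)_{SS}\|\le ND\vartheta\le\tfrac12 . \tag{3}
$$

*Step 2: contraction.* Define
$$
\delta_t=\max_{|S|\le k,\ b\in\mathcal F\cup\{0\}}\|\varphi_S^b(\Sigma_t)-\varphi_S^b(\hat\Sigma)\| .
$$
All these differences are supported on $S$, and $\delta_0\le2$. By Proposition 2.2,
$$
\varphi_S^b(\Sigma_t)-\varphi_S^b(\hat\Sigma)=-G_S(\Sigma_t)\,E_t\,\varphi_S^b(\hat\Sigma).
$$
On the right, write $\varphi_S^b(\hat\Sigma)$ as $\varphi_S^b(\Sigma_{t-1})$ plus a remainder of norm at most $\delta_{t-1}$. Since $\|G_S(\Sigma_t)\|\le1$, (3) yields $\delta_t\le x+\delta_{t-1}/2$. Hence $\delta_t\le2x+2^{1-t}$. As $2^{2-T}\le1/n\le x$, we obtain
$$
\delta_{T-1}\le3x,\qquad\delta_T\le3x. \tag{4}
$$

*Step 3: the last round.* Write
$$
\varphi_S^b(\Sigma_T)=\varphi_S^b(\Sigma_{T-1})+v,\qquad
\varphi_S^{b'}(\hat\Sigma)=\varphi_S^{b'}(\Sigma_{T-1})+v' .
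$$
By (4), $\|v\|\le6x$ and $\|v'\|\le3x$, and both vectors are supported on $S$. Expanding the product and using (3),
$$
\big|\varphi_S^b(\Sigma_T)^\top E_T\,\varphi_S^{b'}(\hat\Sigma)\big|
\le N^2\sqrt\Lambda\,\vartheta+6x^2+3x^2+9x^2=\Delta .
$$
By Proposition 2.2, the three differences in the theorem equal
$$
(\tilde G_Se_b)^\top E_T\hat u_S,\qquad \tilde u_S^\top E_T\hat u_S,\qquad -(\tilde G_Se_b)^\top E_T\hat G_Se_{b'} .
$$
Undoing the normalizations proves the three bounds.

For the last claim, use $\tilde\beta_S-\hat\beta_S=\tilde G_SE_T\hat u_S$, together with $|(E_T)_{ij}|\le D\vartheta$ and $\|\hat u_S\|\le\sqrt\kappa$. ∎

**Proof of Theorem 3.** (i) Let $\chi=N^4\sqrt{nD\Lambda}\,\vartheta$. Condition (2) gives $\chi\to0$. Since $D\le n$ and $\vartheta\ge1/n$,
$$
ND\vartheta\le\chi,\qquad N^2\sqrt{nD}\,\Delta\le\chi+18\chi^2,\qquad N\sqrt{D/n}\le\chi .
$$
The first bound shows that Theorem 2 applies for large $n$. The second gives coefficient errors $o(n^{-1/2})$ and $\tilde\sigma_S^2-\hat\sigma_S^2=o(1)$. Multiplying the last two gives
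$$
\|\tilde G_S-\hat G_S\|\le4N^3D\Delta=o(1).
$$
The first two assertions follow, because $\hat\sigma_S^2\ge1$, $(\hat G_S)_{bb}\ge1/\kappa$ and $\widehat{\mathrm{se}}_{S,b}\ge(\kappa n)^{-1/2}$.

The $F$ statistic for deleting a nonempty set $R\subseteq S$ is
$$
F=\frac{n-|S|}{|R|\,\sigma_S^2}\;\beta_{S,R}^\top\big((G_S)_{RR}\big)^{-1}\beta_{S,R}.
$$
The eigenvalues of $(G_S)_{RR}$ lie in $[1/\kappa,1]$. Replacing $\hat G_S$ and $\hat\sigma_S^2$ by their synthetic versions therefore multiplies $F$ by $1+o(1)$. Replacing the coefficients then changes $\sqrt F$ by $O(\sqrt n\max_b|\tilde\beta_{S,b}-\hat\beta_{S,b}|)=o(1)$, by the triangle inequality.

(ii) A union bound shows that no entry is clipped, with probability tending to one. Condition (2) gives $d=o(n)$, so $\|\hat\Sigma-\Sigma^*\|\to0$ in probability (Vershynin, 2018, Theorem 4.7.1). Hence $Z\in\mathcal D$ with probability tending to one.

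For unclipped Gaussian rows, $(\hat\beta_{S,b}-\beta_{S,b}(\Sigma^*))/\widehat{\mathrm{se}}_{S,b}$ has exactly the $t_{n-|S|}$ law. By part (i), its synthetic counterpart is asymptotically standard normal, uniformly in $S$ and $b$. ∎

**Proof of Proposition 4.1.** Let $\hat K=n^{-1}\sum_tZ_t^{\otimes4}$. For each index $\mathbf i=(i_1,\dots,i_4)$, define $W_{\mathbf i}=\mathbb E_z\prod_{s=1}^4\omega_{i_s}(z)$, computed at $\tilde\Sigma$. Put $\ell_4=\ln(4nD^4)$, and let $\bar W_{\mathbf i}$ be the Monte Carlo average over $\lceil648D^4\ell_4\rceil$ draws.

These averages always sum to at most $81$. With independent standard normal $\xi_{\mathbf i}$, the release
$$
\tilde K_{\mathbf i}=\hat K_{\mathbf i}+\frac{18B^4}{n\mu}\,\frac{\xi_{\mathbf i}}{\sqrt{\bar W_{\mathbf i}}}
$$
is therefore $\mu$-GDP. As in Step 1 above, with probability at least $1-1/n$,
$$
\sqrt{W_{\mathbf i}}\,|\tilde K_{\mathbf i}-\hat K_{\mathbf i}|\le36B^4\sqrt{\ell_4}/(n\mu)\qquad\text{for all }\mathbf i .
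$$

Write $v=G_Se_b$ and $u=u_S$, and set $\tilde V_{S,b}=\tilde K(\tilde v,\tilde v,\tilde u,\tilde u)$. Apply Proposition 3.1(ii) to products of four coordinates of the $\varphi^b$. Summing the at most $N^4$ nonzero terms gives
$$
|(\tilde K-\hat K)(\tilde v,\tilde v,\tilde u,\tilde u)|
=O\!\big(N^8D\sqrt\Lambda\,B^4\sqrt{\ell_4}/(n\mu)\big)=O(\chi^2).
$$

For $N$-sparse vectors, $|\hat K(w_1,\dots,w_4)|\le\kappa NB^2\prod_s\|w_s\|$. To see this, bound two factors pointwise and the other two by Cauchy–Schwarz. By (4), both $\|\tilde v-\hat v\|$ and $\|\tilde u-\hat u\|$ are $O(N\sqrt D\,x)$. Replacing the four arguments one at a time thus changes $\hat K$ by $O(B^2N^2\sqrt D\,x)$. This is $O(\chi^2)$, because $n\vartheta\ge B^2$. Since $\hat V_{S,b}=\hat K(\hat v,\hat v,\hat u,\hat u)$, the result follows. ∎

## B Proofs of the Lower Bounds

The first lemma turns a large family of influential entries into a lower bound. The next two construct such families.

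**Lemma B.1** (Reconstruction). There is an absolute constant $c_0>0$ with the following property. Assume $D\le n/2$, $B\ge2\sqrt{\kappa\ln(4nD)}$ and $0<\varepsilon\le1/2$. Let $\Sigma^\circ$ have spectrum in $[1+\varepsilon,\kappa-\varepsilon]$ and be block diagonal for a partition $U\cup U'$ of the coordinates, with $0\in U'$.

Let $I\subseteq U$ have size $M$, a power of two, and let $J\subseteq U'\setminus\{0\}$ have size $L\ge36$. Suppose that:

- for each $i\in I$, there are $S_i\subseteq U$ and $b_i\in S_i\cap\mathcal F$ with $S_i\cap I=\{i\}$ and $|G_{S_i}(\Sigma^\circ)_{b_ii}|\ge w>0$;
- for each $j\in J$, there is $S_j'\subseteq U'\setminus\{0\}$ with $S_j'\cap J=\{j\}$ and $|\beta_{S_j',j}(\Sigma^\circ)|\ge w'>0$;
- $|S_i|+|S_j'|\le k$ for all $i,j$, and $(M+L)\sqrt L\le c_0\varepsilon n\mu$.

Then $\mathrm{err}^*\ge ww'\sqrt{ML}/(48n\mu)$.

**Proof.** *The datasets.* Put $\nu=\lfloor\sqrt L/(6\mu)\rfloor$, so that $\nu\ge\sqrt L/(12\mu)$. Let $H$ be an $M\times M$ Hadamard matrix with entries $\pm1$, and let $s$ be uniform on $\{\pm1\}^{M\times L}$. For each $g\le M$, include $\nu$ copies of the record that equals row $g$ of $H$ on $I$, row $g$ of $s$ on $J$, and zero elsewhere.

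For small $c_0$, there remain $n'=n-\nu M\ge n/2$ rows, and
$$
\Sigma^1=\Sigma^\circ-\frac{\nu M}n\operatorname{diag}(\mathbf 1_{I\cup J})
$$
is positive definite. Fill these rows with $\sqrt n\,O(\Sigma^1)^{1/2}$, where $O$ is a fixed $n'\times D$ matrix with orthonormal columns.

We can choose $O$ so that all entries lie in $[-B,B]$. For uniformly random $O$, each entry is a coordinate of a uniform unit vector in $\mathbb R^{n'}$, multiplied by at most $\sqrt{n\kappa}$. Such a coordinate exceeds $t$ in absolute value with probability at most $2e^{-n't^2/2}$ (Ball, 1997, Lemma 2.2). A union bound with $t^2=2\ln(4nD)/n'$ shows that a suitable $O$ exists.

The resulting Gram matrix is $\hat\Sigma=\Sigma^\circ+E$. Apart from transposition, the only nonzero blocks of $E$ are
$$
E_{IJ}=X:=\frac\nu nH^\top s,\qquad E_{JJ}=\frac\nu n\big(s^\top s-M\,\mathrm{Id}\big).
$$
The second block has zero diagonal. With probability at least $0.9$, we have $\|s\|\le C(\sqrt M+\sqrt L)$ for an absolute constant $C$ (Vershynin, 2018, Theorem 4.4.5). On this event, $\|E\|=O(\nu(M+L)/n)$, which is at most $\varepsilon$ for small $c_0$. The dataset then belongs to $\mathcal D$, and $|X_{ij}|\le1/2$.

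*Decoding.* Let $S=S_i\cup S_j'$, and write $G=G_S(\Sigma^\circ)$ and $u=u_S(\Sigma^\circ)$. Within $S\cup\{0\}$, the matrix $E$ has only the entries $E_{ij}=E_{ji}=X_{ij}$. The vector $u$ is supported on $U'$. Proposition 2.2 and block inversion therefore give
$$
\hat\beta_{S,b_i}=(\hat G_S)_{b_ii}\,X_{ij}\,u_j=\frac{G_{b_ii}\,u_j\,X_{ij}}{1-G_{ii}G_{jj}X_{ij}^2}.
$$
Since $0<G_{ii}G_{jj}\le1$, this known function of $X_{ij}$ is monotone on $[-1/2,1/2]$, with slope at least $ww'$ in absolute value.

Suppose an algorithm achieves error $\zeta\le ww'\sqrt{ML}/(48n\mu)$. Choose $\tilde X_{ij}\in[-1/2,1/2]$ to best fit the released coefficient. When the algorithm succeeds, $|\tilde X_{ij}-X_{ij}|\le2\zeta/(ww')$. Then $\tilde s=nH\tilde X/(\nu M)$ satisfies
$$
\|\tilde s-s\|_F^2=\frac{n^2}{\nu^2M}\|\tilde X-X\|_F^2\le\frac{4n^2L\zeta^2}{\nu^2(ww')^2}\le\frac{ML}4 .
$$
So, with probability at least $0.45$, the signs of $\tilde s$ disagree with $s$ in at most $ML/4$ places.

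*The information bound.* Let $\mathcal O$ be the output, and let $s_g$ denote row $g$ of $s$. These rows are independent, and changing one of them changes $\nu$ records. By the chain rule, convexity of divergence and Proposition 2.1(iii),
$$
\mathrm I(s;\mathcal O)\le\sum_{g=1}^M\mathrm I(s_g;\mathcal O\mid s_{-g})\le\frac{M\nu^2\mu^2}2\le\frac{ML}{72}.
$$
By Hoeffding's inequality, a Hamming ball of radius $ML/4$ has uniform probability at most $e^{-ML/8}$. Fano's inequality bounds the probability of the reconstruction above by
$$
\frac{ML/72+\ln2}{ML/8}<0.27 .
$$
This is a contradiction. ∎

**Walk sums.** Suppose $\Gamma$ is positive definite and has nonpositive off-diagonal entries on $S\cup\{o\}$, where $o\notin S$. Regress coordinate $o$ on $S$. The absolute value of the coefficient of $j$ is
$$
\sum_{o=v_0,\,v_1,\dots,v_t=j}\ \prod_{l=1}^t\frac{|\Gamma_{v_{l-1}v_l}|}{\Gamma_{v_lv_l}}, \tag{5}
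$$
where the sum is over walks of all lengths with $v_1,\dots,v_t\in S$ and $v_l\ne v_{l-1}$.

This is the Neumann expansion of $\Gamma_{SS}^{-1}$ about its diagonal. To check convergence, normalize the diagonal to one. The negated off-diagonal part is nonnegative and symmetric, and its top eigenvalue is below one by positive definiteness. By Perron–Frobenius, this eigenvalue is its spectral radius. All terms in (5) are nonnegative, so any subfamily of walks gives a lower bound.

**Lemma B.2** (A Tree Attaining the Base). Let $0<\alpha<1$, and let $m\ge2$ and $h\ge1$ be integers. Put
$$
\rho=\sqrt{1-\alpha^2},\qquad g=\frac{(1-1/m)\,\alpha^2}{(1+\alpha)(1-\alpha+\alpha/m)} .
$$
There is a matrix $\Gamma$, indexed by the complete $m$-ary tree of depth $h$ and with spectrum in $[1-\alpha,1+\alpha]$, with the following property. When the root is regressed on the other vertices of any root-to-leaf path, the leaf's coefficient has absolute value at least
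$$
g(1+g)^{h-1}(\rho/\sqrt m)^h .
$$
Moreover, $\rho^2(1+g)^2\to1/(1-\alpha^2)$ as $m\to\infty$.

**Proof.** Work first on the infinite $m$-ary tree. Define an isometry $V$ by $Ve_v=m^{-1/2}\sum_{v'\text{ child of }v}e_{v'}$, and let $Q=I-VV^*$. Set
$$
\psi_0=\sqrt{\frac{1+\alpha}2},\qquad \psi_j=\frac{\alpha\rho^j}{\sqrt{2(1+\alpha)}}\quad(j\ge1),\qquad \Psi=\sum_{j\ge0}\psi_jV^jQ .
$$
We have $\sum_j\psi_j^2=1$ and $V^*Q=0$, so $\Psi^*\Psi=Q$. Hence $P=\Psi\Psi^*$ is an orthogonal projection. Let $\Gamma$ be the restriction of $(1+\alpha)I-2\alpha P$ to vertices of depth at most $h$. Its spectrum lies in $[1-\alpha,1+\alpha]$.

Let $v^{(l)}$ denote the $l$-th ancestor of $v$. Then $V^{*l}e_v=m^{-l/2}e_{v^{(l)}}$, and this is zero once $l$ exceeds the depth of $v$. The operator $Q$ preserves depth, and its diagonal entries are at least $1-1/m$. For a descendant $v'$ of $v$ at distance $j\ge0$, we obtain
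$$
P_{vv'}=m^{-j/2}\sum_{l=0}^{\operatorname{depth}(v)}\psi_l\psi_{l+j}\,m^{-l}\,Q_{v^{(l)}v^{(l)}}\ \ge\ (1-1/m)\,\psi_0\psi_j\,m^{-j/2}.
$$
Consequently,
$$
\Gamma_{vv}\le(1+\alpha)(1-\alpha+\alpha/m),\qquad
-\Gamma_{vv'}\ge(1-1/m)\,\alpha^2(\rho/\sqrt m)^j\quad(j\ge1).
$$

Formula (5) thus applies along any path, and a step down by $j$ levels has weight at least $g(\rho/\sqrt m)^j$. There are $\binom{h-1}{t-1}$ strictly descending walks from the root to the leaf with $t$ steps. Summing over $t$ gives the stated bound. Finally, $1+g\to1/(1-\alpha^2)$ as $m\to\infty$. ∎

**Lemma B.3** (A Tree of Blocks). Let $0<\alpha<1$, let $q\ge4$ be a power of two, and let $L=(q-1)^h$ with $h\ge1$. There is a matrix $\Gamma$ on at most $4L$ coordinates, with spectrum in $[1-\alpha,1+\alpha]$, a root and $L$ leaves, with the following property. Each leaf lies in a set of $hq/2+1$ non-root coordinates containing no other leaf. When the root is regressed on this set, the leaf's coefficient has absolute value at least $\alpha(\alpha/2)^h$.

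**Proof.** The root is a single coordinate with one child. Each vertex at depths $1,\dots,h$ is a block of $q$ coordinates and has $q-1$ children. The vertices at depth $h+1$ are single coordinates, the leaves. The number of coordinates is at most $1+qL/(q-2)+L\le4L$.

In each block, take an orthonormal Hadamard basis $f_0,\dots,f_{q-1}$, with $f_0$ constant and positive. For the edge from a block to its $l$-th child, pair the vector $f_l$ of the parent with the vector $f_0$ of the child. At the root and the leaves, use coordinate vectors instead. Let
$$
\Gamma=I-\alpha\sum_{\text{pairs }(f,f')}(ff'^\top+f'f^\top).
$$
All the paired vectors are orthonormal, so the spectrum is as claimed.

Fix a leaf. In each block on its path, select the $q/2$ coordinates on which the outgoing vector $f_l$ is positive. Add the leaf itself. On this set together with the root, $\Gamma$ has unit diagonal and nonpositive off-diagonal entries. There are $(q/2)^h$ descending walks from the root to the leaf, each of weight $\alpha^{h+1}q^{-h}$. Formula (5) gives the bound. ∎

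**Proof of Theorem 4.** For $0<\varepsilon\le\min\{1/2,(\kappa-1)/4\}$, define $\alpha\in(0,1)$ by
$$
\frac{1+\alpha}{1-\alpha}=\frac{\kappa-\varepsilon}{1+\varepsilon}.
$$
Multiplying the matrices of Lemmas B.2 and B.3 by $(1+\varepsilon)/(1-\alpha)$ puts their spectra in $[1+\varepsilon,\kappa-\varepsilon]$ and leaves regression coefficients unchanged. Coordinates outside the trees are taken to be uncorrelated with everything, with variance $1+\varepsilon$.

(i) As $\varepsilon\to0$, we have $1/(1-\alpha^2)\to\lambda$. We can therefore choose $\varepsilon$, and then $m\ge36$, so that $\rho^2(1+g)^2\ge\lambda'$ in Lemma B.2.

Let $M$ be the largest power of two not exceeding $\min\{p,d/2\}$. Then $M\ge p/4$. Let $I$ consist of $M$ focal coordinates, with $S_i=\{i\}$ and $b_i=i$. We may take $w=1/\kappa$.

On the other coordinates, place the tree of depth $h=k-1$, rooted at the response. It fits, because it has at most $2m^{k-1}\le d/2$ non-root vertices. Let $J$ be its $L=m^{k-1}$ leaves, and let $S_j'$ be the path to leaf $j$, without the root. Lemma B.2 gives
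$$
w'\sqrt L\ge\frac g{1+g}\,(\lambda')^{(k-1)/2}.
$$
Each model has size $k$, and $(M+L)\sqrt L\le2pm^{2k}\le c_0\varepsilon n\mu$ for small $c$. Lemma B.1 proves (i).

(ii) Take $\varepsilon=\min\{1/2,(\kappa-1)/4\}$. Choose a power of two $q\ge4$ with
$$
\alpha^2(q-1)/4\ge(q-1)^{1-\eta}.
$$
Choose $0<c_1\le1/8$ with $2c_1^{3/2}\le c_0\varepsilon$. Let $L=(q-1)^h$ be the largest such power not exceeding $c_1d_*$. For large $C$, we have $L\ge36$ and $L\ge c_1d_*/q$.

Use two disjoint copies of the matrix in Lemma B.3. Root one at the response and the other at a focal covariate $b$. Together they use at most $8L\le d$ coordinates. Let $J$ be the leaves of the first copy. Let $I$ consist of $M$ leaves of the second, where $M\in[L/2,L]$ is a power of two.

Take the sets supplied by Lemma B.3, adding the root $b_i=b$ to each $S_i$. Every model then has size at most $hq+3\le C\ln d_*\le k$.

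We may take $w'=\alpha(\alpha/2)^h$. The entry $(G_{S_i})_{bi}$ is minus the coefficient of $i$ in the regression of $b$ on $S_i\setminus\{b\}$, divided by the residual variance. That variance is at most $\kappa$, so we may take $w=w'/\kappa$. Finally, $(M+L)\sqrt L\le2L^{3/2}\le c_0\varepsilon n\mu$, and
$$
ww'\sqrt{ML}\ge\frac{\alpha^2}{\sqrt2\,\kappa}\Big(\frac{\alpha^2(q-1)}4\Big)^h\ge\frac{\alpha^2}{\sqrt2\,\kappa}\,L^{1-\eta}.
$$
Lemma B.1 proves (ii). ∎

**Proof of Corollary 2.** (i) Here $N\sqrt\Lambda D\vartheta=n^{\gamma-1+o(1)}\to0$, and fixed powers of $k$ and $\log n$ are $\lambda^{o(k)}$. Theorem 2 and Corollary 1 give the upper bound. For each fixed $\lambda'<\lambda$, we have $m^k=n^{o(1)}$, so the conditions of Theorem 4(i) eventually hold for all $p\le d$. Letting $\lambda'\uparrow\lambda$ gives the lower bound.

(ii) If $k\le c\ln n$ with $\gamma+c\ln\lambda<1$, then (2) holds, and Theorem 3 gives coefficient error $o(n^{-1/2})$. If $\gamma>1/2$, choose $\eta$ with $(1-\eta)\min\{\gamma,2/3\}>1/2$ and apply Theorem 4(ii). ∎
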